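# Size and Power of Autocorrelation Robust Tests When Observations Are Unequally Spaced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher and Preinerstorfer (2019) showed that, with equally spaced observations, polynomial and cyclical trends prevent the size of autocorrelation robust tests from being controlled over all stationary Gaussian errors. We ask which regressors play this role under unequal spacing. For $n$ dates and $k$ regressors, generic apart from an intercept, size control is possible if and only if the differences of the dates have rational rank at most $n-k$. For almost all dates it fails for every design. We then let $n$ of $N$ integer dates be observed at random and determine the limiting maximin power among all valid tests. For regressors without pronounced spectral peaks, robustness is asymptotically free if $n$ is well above $\sqrt N$. If $n$ is well below $\sqrt N$, standard errors must be inflated by the factor $\sqrt{\log(N/n^2)}$. The constant is sharp, and the lower bound holds for all bounded regressors.

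## 1 Introduction

Autocorrelation robust tests are meant to keep their level without a model for the error correlations. Preinerstorfer and Pötscher (2016) showed that their size is nevertheless often equal to one. Pötscher and Preinerstorfer (2018) gave conditions under which a suitable critical value controls size over all stationary Gaussian errors, and proved that generic design matrices satisfy them. Pötscher and Preinerstorfer (2019), henceforth PP, showed that these conditions are also necessary for a large class of statistics. They concluded that the usual tests on polynomial or cyclical trends have size one for every critical value.

Trends thus appear as the exception, and size control as the rule. This picture was obtained for observations at the dates $1,\dots,n$. For series with gaps, Datta and Du (2012) and Rho and Vogelsang (2019), building on Parzen (1963), justify robust tests by pointwise asymptotics. Müller and Watson (2022) treat irregular locations and control size over restricted classes of covariance functions. We know of no study of what unequal spacing does to testing under the unrestricted stationary model.

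We show that the picture depends on the arithmetic of the dates. Every vector that obeys the same integer relations as the dates behaves like a linear trend. As a result, each additional rational dimension of the dates lowers by one the number of regressors that size control generically permits. For almost all real dates, every regressor behaves like a trend.

This breakdown uses arbitrarily high frequencies, so one might expect it to vanish for integer dates. Our main results show in what form it survives. Let $n$ of the dates $1,\dots,N$ be observed at random, and suppose for illustration that $N=n^a$.

- If $a<2$ and the regressors have no pronounced spectral peaks, there is a test that keeps its level over all stationary Gaussian errors and has the local power of the classical t-test under white noise.
- If $a>2$, the maximin power at any fixed number of standard errors from the null tends to the significance level, for all bounded regressors. At the 5% level, power tending to one requires $1.96\sqrt{(a-2)\log n}$ standard errors. This threshold is attained for the regressors just mentioned.

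That about $\sqrt N$ dates are needed to observe every lag is known from work on sparse rulers; see Moffet (1968) and Eldar et al. (2019). That literature estimates a Toeplitz matrix from independent replications. Here there is one realization, the covariance matrix is a nuisance parameter, and the main question is what happens below $\sqrt N$. Our negative results approximate a mixture of alternatives by a null distribution. The simplest version of this device, a sinusoid plus white noise, is taken from Lemma B.1 of PP. Our positive result uses all lags without smoothing, an idea due to Eicker (1967); see also Robinson (1998).

Section 2 sets up the problem. Section 3 treats size for arbitrary dates, and Section 4 treats power for randomly selected integer dates. The appendices contain the proofs.

## 2 Framework

### 2.1 The model and basic notation

Let
$$\mathbf Y=X\beta+\mathbf U,$$
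where $X=(e_+,\tilde X)$ is $n\times k$ of rank $k$, $2\le k<n$, and $e_+$ is the vector of ones. We test $R\beta=r$, where $R=(0,\tilde R)$ is $q\times k$ of rank $q\ge1$. The intercept is thus not tested. Put
$$\mathfrak M=\operatorname{span}(X),\qquad \mathfrak M_0=\{X\beta:R\beta=r\},\qquad \mathfrak M_0^{lin}=\{X\beta:R\beta=0\}.$$
Fix $\mu_0\in\mathfrak M_0$. The orthogonal projections onto $\mathfrak M^\perp$ and $(\mathfrak M_0^{lin})^\perp$ are $M$ and $\Pi$. The least squares estimator is $\hat\beta$.

The coordinates of $\mathbf U$ are the values of a centered stationary Gaussian process at known, distinct dates $t=(t_1,\dots,t_n)'$. Let $z(\omega)\in\mathbb C^n$ have coordinates $z_j(\omega)=e^{\iota\omega t_j}$, where $\iota$ is the imaginary unit. For a finite measure $\mathsf m$ on $\mathbb R$ put
$$\Sigma(\mathsf m)=\operatorname{Re}\int z(\omega)z(\omega)^*\,d\mathsf m(\omega).$$
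The covariance matrix of $\mathbf U$ is $\sigma^2\Sigma$ with $\sigma>0$ and $\Sigma\in\mathfrak C(t)$. Here $\mathfrak C(t)$ consists of all $\Sigma(\mathsf m)$ with $\mathsf m$ an absolutely continuous probability measure. These matrices are positive definite. A triangular autocorrelation function with small support shows that $I_n\in\mathfrak C(t)$. For integer dates, $\mathsf m$ may be taken symmetric and supported on $[-\pi,\pi]$. For $t_j=j$ we recover the model $\mathfrak C(\mathfrak F_{\rm all})$ of PP.

We write $P_{\mu,\Sigma}$ and $E_{\mu,\Sigma}$ for probability and expectation under $N(\mu,\Sigma)$. A test is a Borel function $\phi:\mathbb R^n\to[0,1]$, and its size is its supremal rejection probability under the null. Smoothing $\mathsf m$ and applying Scheffé's lemma gives
$$E_{\mu_0,\Sigma}\phi\le\operatorname{size}(\phi)\quad\text{for every positive definite limit $\Sigma$ of matrices $\Sigma(\mathsf m)$.}\tag{1}$$

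Fix $\alpha\in(0,1)$. For $d>0$, the maximin power under white noise is
$$\mathcal P(d,t)=\sup_{\operatorname{size}(\phi)\le\alpha}\ \inf\{E_{\mu,\sigma^2I_n}\phi:\ \mu\in\mathfrak M,\ \sigma>0,\ \operatorname{dist}(\mu,\mathfrak M_0)\ge d\sigma\}.$$
No invariance is required of $\phi$. The constant test shows that $\mathcal P(d,t)\ge\alpha$.

If $q=1$, let $w$ be the unit vector in the direction of $X(X'X)^{-1}R'$. Then $\operatorname{dist}(\mu,\mathfrak M_0)=|w'(\mu-\mu_0)|$, so $d$ counts classical standard errors. Let $\Phi$ be the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha/2)$. The Neyman–Pearson lemma, applied to the equal mixture of $N(\mu_0\pm dw,I_n)$, gives
$$\mathcal P(d,t)\le\Phi(d-c_\alpha)+\Phi(-d-c_\alpha).\tag{2}$$

### 2.2 Classes of test statistics

By an *F-type statistic* we mean
$$T(y)=(R\check\beta(y)-r)'\check\Omega(y)^{-1}(R\check\beta(y)-r),$$
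set to zero where undefined, under the following conditions. The estimators $\check\beta$ and $\check\Omega$ are defined and continuous outside a closed null set that is invariant under all maps $y\mapsto\delta y+X\gamma$ with $\delta\neq0$. They satisfy
$$\check\beta(\delta y+X\gamma)=\delta\check\beta(y)+\gamma,\qquad\check\Omega(\delta y+X\gamma)=\delta^2\check\Omega(y).$$
Moreover, $\check\Omega$ is symmetric, nonnegative definite, and almost everywhere nonsingular. This is Assumption 1 of PP together with nonnegative definiteness.

We call $T$ *regular* if the estimators are defined everywhere and $\check\Omega$ is singular only on $\mathfrak M$. The classical F-statistic is an example. We call $T$ *size-controllable* if every level in $(0,1)$ is kept by some test $\{T\ge C\}$ with finite $C$.

Let $\mathbb J(\mathfrak M_0^{lin},\mathfrak C)$ be the collection of column spaces of those matrices in the closure of $\{\Pi\Sigma\Pi/\|\Pi\Sigma\Pi\|:\Sigma\in\mathfrak C\}$ whose rank is smaller than that of $\Pi$. Corollary 3.3 of PP, which holds for any covariance model $\mathfrak C$, states that *a regular $T$ is size-controllable if and only if no element of $\mathbb J(\mathfrak M_0^{lin},\mathfrak C)$ is contained in $\mathfrak M$.*

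## 3 Results on size for arbitrary dates

**Definition 3.1.** The rational rank $\operatorname{rk}(t)$ is the dimension of the vector space over $\mathbb Q$ spanned by the differences $t_j-t_1$. The space of *arithmetic trends* is
$$\mathcal V(t)=\{v\in\mathbb R^n:\ h'v=0\text{ for all }h\in\mathbb Z^n\text{ with }h'e_+=h't=0\}.$$

This space has dimension $1+\operatorname{rk}(t)$. For integer dates it consists of the ordinary linear trends.

**Theorem 3.1.** *Suppose $\mathcal V(t)\cap\mathfrak M\not\subseteq\mathfrak M_0^{lin}$.*

1. *For every F-type statistic $T$ and every real $C$, the test $\{T\ge C\}$ has size one.*
2. *$\mathcal P(d,t)=\alpha$ for every $d>0$.*

The next theorem shows that generically there is no other obstruction.

**Theorem 3.2.** *Fix $t$, $k$, and $R$. The following holds for Lebesgue almost every $\tilde X$.*

1. *If $k+\operatorname{rk}(t)\le n$, every regular statistic is size-controllable.*
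2. *If $k+\operatorname{rk}(t)>n$, the conclusions of Theorem 3.1 hold.*

*If $\operatorname{rk}(t)=n-1$, as is the case for almost every $t$, the conclusions of Theorem 3.1 hold for every design.*

For equal spacing, $\operatorname{rk}(t)=1$ and the condition in Part 1 reduces to $k<n$. This agrees with the genericity results of Pötscher and Preinerstorfer (2018).

**Remark 3.3.** *(Extensions)* (i) The proof of Theorem 3.1 uses only one sinusoid plus white noise. It therefore applies to every model containing the sums of white noise and stationary continuous-time AR(2) processes.

(ii) Both theorems hold with the same proofs for stationary fields observed at sites $t_j\in\mathbb R^p$, with $\omega t_j$ read as an inner product. Isotropy is not imposed here.

## 4 Results concerning power for randomly selected dates

We now observe $n$ randomly chosen rows of a regression with $N$ rows. Size and power remain conditional on the dates. Randomness of $t$ only serves to say what happens for most sets of dates. Limits are taken as $n\to\infty$, and $\ell=\log N$.

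**Assumption 1.** The number $k$ is fixed, $N=N(n)\ge n$, and $\ell^c/n\to0$ for every $c$. The nonrandom vectors $x(1),\dots,x(N)\in\mathbb R^{k-1}$ may depend on $n$. For a constant $c_0>0$ they satisfy
$$\sum_{s=1}^Nx(s)=0,\qquad\frac1N\sum_{s=1}^Nx(s)x(s)'=I_{k-1},\qquad\max_s\|x(s)\|\le\ell^{c_0}.$$
The dates are drawn uniformly without replacement from $\{1,\dots,N\}$. The $j$-th row of $X$ is $(1,x(t_j)')$, and $R=(0,1,0,\dots,0)$.

The first two displayed conditions are normalizations. Gram–Schmidt orthogonalization, with the tested regressor taken last, achieves them without changing $\mathfrak M$ or $\mathfrak M_0^{lin}$. The matrix $X$ has full rank with probability tending to one.

**Definition 4.1.** Put $\Lambda=\log(N/n^2)$. Sampling is *sparse* if $\Lambda/\log\ell\to\infty$, and *dense* if $\Lambda/\log\ell\to-\infty$.

For $N=n^a$, these cases are $a>2$ and $1\le a<2$.

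### 4.1 A bound for all tests

**Theorem 4.1.** *Under Assumption 1 and sparse sampling, for every $d>0$,*
$$\mathcal P(d\sqrt\Lambda,t)\le\frac{\alpha}{2\Phi(-d)}+o_P(1).$$
*In particular, $\mathcal P(d_n,t)\to\alpha$ in probability whenever $d_n=o(\sqrt\Lambda)$.*

The following heuristic explains the quantity $\Lambda$. There are about $N$ distinguishable frequencies, and over these $|w'z(\omega)|^2$ is roughly standard exponential. A spectrum must be spread over more than $n^2$ of them for the residuals to look like white noise. The largest $n^2$ of $N$ exponential variables are of size $\log(N/n^2)$. So the variance of the estimator can be inflated by this factor without leaving a trace in the residuals.

### 4.2 Tests attaining the bounds

Assumption 1 allows the tested regressor to be a linear trend, so a positive result needs a further condition.

**Assumption 2.** $\ \sup_\omega\big\|N^{-1}\sum_{s=1}^Nx(s)e^{\iota\omega s}\big\|\le\ell^{c_0}n^{-1/2}$.

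Since $n\le N$, it suffices that the periodogram of the complete regressor series be bounded by a power of $\ell$. For example, standardized realizations of a stationary Gaussian process with bounded spectral density and nonsingular variance meet the conditions on $x$ in both assumptions with probability tending to one.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let sampling be dense or sparse. Put $L_n=1$ in the dense case and $L_n=\Lambda$ in the sparse case. Fix $\varepsilon>0$. With probability tending to one, the dates are such that there is a regular statistic*
$$T(y)=\frac{(R\hat\beta(y)-r)^2}{\hat v(y)\,R(X'X)^{-1}R'}$$
*with the following properties.*

1. *The test $\{T\ge c_\alpha^2\}$ has size at most $\alpha$ over $\mathfrak C(t)$.*
2. *$P_{\mu,\sigma^2I_n}\big(\hat v\le(1+\varepsilon)L_n\sigma^2\big)\ge1-\varepsilon$ for all $\mu\in\mathfrak M$ and $\sigma>0$.*

The estimator $\hat v$ is given in (14). It does not depend on $r$, so the test can be inverted to a confidence interval. Together, the two theorems determine the limiting maximin power.

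**Corollary 4.3.** *Under Assumptions 1 and 2, the following limits hold in probability for every $d>0$.*

1. *Under dense sampling,*
$$\mathcal P(d,t)\to\Phi(d-c_\alpha)+\Phi(-d-c_\alpha).$$
2. *Under sparse sampling,*
$$\mathcal P(d\sqrt\Lambda,t)\to\min\Big\{1,\frac{\alpha}{2\Phi(-d)}\Big\}.$$

**Remark 4.4.** *(Correlated alternatives)* White noise plays no special role in the sparse case. If $\Sigma$ is generated by a fixed square-summable autocorrelation function $\gamma$, then in Frobenius norm
$$E\|\Sigma-I_n\|_F^2\le\frac{n^2}{N-1}\sum_{h\ne0}\gamma(h)^2\to0.$$
Hence $N(0,\Sigma)$ and $N(0,I_n)$ merge in total variation, and the limit in Part 2 is unchanged if power is evaluated at $\Sigma$. Sparse sampling thus makes the uncorrected t-test asymptotically valid for each such process, while making uniform validity more costly.

**Remark 4.5.** *(Scope)* (i) The proof of Theorem 4.1 also applies to independent integer dates from any common distribution with $\Pr(t_1=t_2)\le1/N$, provided the regressors are standardized under that distribution.

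(ii) We do not determine the limit when $N/n^2$ stays between two powers of $\log n$.

(iii) The statistic in Theorem 4.2 is built to establish sharpness and has not been tuned for small samples.

## Appendix A: Proofs for Section 3

Functions of vectors are applied coordinatewise. Put $\mathcal V_0=\{v\in\mathcal V(t):v_1=0\}$. This is the orthogonal complement of the lattice $\{h\in\mathbb Z^n:h'(t-t_1e_+)=0\}$. Kronecker's approximation theorem therefore gives
$$\mathbb T:=\operatorname{cl}\{e^{-\iota\omega t_1}z(\omega):\omega\in\mathbb R\}=\{e^{\iota\theta}:\theta\in\mathcal V_0\}.\tag{3}$$

**Proof of Theorem 3.1:** As $e_+\in\mathfrak M_0^{lin}$, we can choose $v\in\mathcal V_0\cap\mathfrak M$ at distance one from $\mathfrak M_0^{lin}$. Let $\mathbf G\sim N(0,I_n)$ and $Z_1,Z_2\sim N(0,1)$ be independent, and let $a,\delta>0$. By (3), inequality (1) applies to the law of
$$\mu_0+\mathbf G+a\delta^{-1}\big(Z_1\cos(\delta v)+Z_2\sin(\delta v)\big).$$
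As $\delta\to0$, we have $\delta^{-1}(\cos(\delta v)-e_+)\to0$ and $\delta^{-1}\sin(\delta v)\to v$. Conditioning on $Z_1,Z_2$ shows that the total variation distance between this law and that of
$$\mathbf Y_\delta=\mu_0+\mathbf G+a\delta^{-1}Z_1e_++aZ_2v$$
tends to zero. Thus $\operatorname{size}(\phi)\ge\limsup_{\delta\to0}E\phi(\mathbf Y_\delta)$ for every test $\phi$.

Given $Z_1,Z_2$, the vector $\mathbf Y_\delta$ has covariance matrix $I_n$, and its mean lies in $\mathfrak M$ at distance $a|Z_2|$ from $\mathfrak M_0$. Hence $\alpha\ge\mathcal P(d,t)\Pr(a|Z_2|\ge d)$. Letting $a\to\infty$ proves Part 2.

For Part 1, write $v=X\gamma$, so that $R\gamma\neq0$. By equivariance, almost surely
$$T(\mathbf Y_\delta)=(R\check\beta(\mathbf G)+aZ_2R\gamma)'\,\check\Omega(\mathbf G)^{-1}(R\check\beta(\mathbf G)+aZ_2R\gamma).$$
This is free of $\delta$ and tends to infinity almost surely as $a\to\infty$. ∎

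**Proof of Theorem 3.2:** Write $\rho=\operatorname{rk}(t)$.

*Part 1.* Since $\rho+k\le n$, almost every design satisfies $\mathcal V_0\cap\mathfrak M=\{0\}$. We claim that almost every design also satisfies $M\zeta\ne0$ for all $\zeta\in\mathbb T\setminus\{e_+\}$.

Suppose $M\zeta=0$ for such a $\zeta=e^{\iota\theta}$, which is nonconstant because $\zeta_1=1$. If its coordinates take exactly two values, then $\mathfrak M$ contains a nonconstant vector of zeros and ones. There are finitely many such vectors and $k<n$, so this happens only on a null set.

If the coordinates take at least three values, then $e_+,\cos\theta,\sin\theta$ are linearly independent, because three points on a circle are not collinear. Thus $k\ge3$, and these vectors together with $k-3$ columns of $\tilde X$ form a basis of $\mathfrak M$. The other two columns are determined by $2k$ coefficients. So $\tilde X$ lies in one of finitely many smooth images of a Euclidean space of dimension $\rho+n(k-3)+2k$. This is less than $n(k-1)$, since $\rho<2(n-k)$. The claim follows.

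Fix a design with both properties. If $e^{\iota\theta}\in\mathbb T$ with $\theta\in\mathbb R^n$ small, then $\theta\in\mathcal V_0$. Indeed, $h'\theta\in2\pi\mathbb Z$ then forces $h'\theta=0$ for all $h$ in a fixed basis of the lattice above. For such $\theta$ and some $c>0$,
$$\|Me^{\iota\theta}\|\ge\|M\theta\|-O(\|\theta\|^2)\ge c\|\theta\|,\qquad\|\Pi e^{\iota\theta}\|\le\|e^{\iota\theta}-e_+\|\le\|\theta\|.$$
Away from $e_+$, the norm $\|M\zeta\|$ is bounded below by compactness. Hence $\|\Pi\zeta\|^2\le C\|M\zeta\|^2$ on $\mathbb T$. Integrating over frequencies gives
$$\operatorname{tr}(\Pi\Sigma\Pi)\le C\operatorname{tr}(M\Pi\Sigma\Pi)\qquad\text{for all }\Sigma\in\mathfrak C(t).$$
This inequality survives normalization and limits. No element of $\mathbb J(\mathfrak M_0^{lin},\mathfrak C(t))$ can therefore lie in $\mathfrak M$, and Corollary 3.3 of PP applies.

*Part 2.* We have $\dim(\mathcal V(t)\cap\mathfrak M)\ge1+\rho+k-n\ge2$. For almost every design,
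$$\dim(\mathcal V(t)\cap\mathfrak M_0^{lin})=\max\{1,\,1+\rho+k-q-n\},$$
which is strictly smaller. So Theorem 3.1 applies. If $\rho=n-1$, then $\mathcal V(t)=\mathbb R^n$ and the theorem applies to every design. ∎

## Appendix B: Proof for Section 4.1

The following conventions hold in this appendix and the next. We write $Z_n=\tilde O(a_n)$ if $\Pr(|Z_n|\le\ell^ca_n)\to1$ for some $c$. We write $Z_n=\tilde o(a_n)$ if $\ell^cZ_n/a_n\to0$ in probability for every $c$. For functions of frequencies, these symbols refer to the supremum over the range in question. For each $\delta>0$ we have $n^{-\delta}=\tilde o(1)$, and in the sparse case also $e^{-\delta\Lambda}=\tilde o(1)$.

Frequencies are taken modulo $2\pi$, and Lebesgue measure on $[-\pi,\pi]$ is normalized to mass one. The first coordinate of $x$ is denoted by $\xi$. Constants $C$ do not depend on $n$, and $n$ is assumed large.

**Proof of Theorem 4.1:** Since $n^2/N\to0$, independent uniform dates are distinct with probability tending to one. We may therefore take the $t_j$ independent. Fix $\varepsilon\in(0,1)$ and put
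$$\tau=(1-\varepsilon)\Lambda,\qquad\tau_1=(1-\varepsilon/2)\Lambda,\qquad\eta=\varepsilon/4,\qquad a_j=\sqrt{\tau/n}\,\xi(t_j).$$
We construct a stationary covariance matrix close to $I_n+aa'$.

*Step 1: A weight function.* Let
$$\delta_j(\omega)=a_j\big(z_j(\omega)+\overline{z_j(\omega)}\big),\qquad S=\sum_{j=1}^n\delta_j,\qquad S_-=\sum_{j=3}^n\delta_j.$$
For real $u$ define
$$\chi(u)=\frac1{1+e^{u-\tau-\tau_1}},\qquad g(u)=e^{u-\tau}\chi(u),\qquad g_1(u)=e^{u-\tau+\eta(u-\tau-\tau_1)}.$$
We have $g^{(1)}=g\chi$ and $\chi^{(1)}=-\chi(1-\chi)$. Hence $|g^{(i)}|\le Cg$ for $i\le5$, and $g(u+v)\le e^{|v|}g(u)$. Also $g-g^{(2)}=g(1-\chi)(1+2\chi)$ and $1-\chi(u)\le e^{\eta(u-\tau-\tau_1)}$. It follows that
$$g\le e^{\tau_1},\qquad0\le e^{u-\tau}-g(u)\le g_1(u),\qquad|g^{(2)}-g|\le3g_1.\tag{4}$$

*Step 2: Good frequencies.* Define
$$\varrho(\omega)=\max_{0\le p\le4}|E\,\xi(t_1)^pe^{\iota\omega t_1}|,\qquad\varrho(\omega,\nu)=\max_{(h,h')}\varrho(h\omega+h'\nu),$$
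where $p$ is an integer and $(h,h')\ne(0,0)$ ranges over integer pairs with $|h|,|h'|\le5$. Each map $(\omega,\nu)\mapsto h\omega+h'\nu$ sends uniform measure to uniform measure. Parseval's identity thus gives
$$\int\varrho(\omega)^2\,d\omega+\iint\varrho(\omega,\nu)^2\,d\omega\,d\nu=\tilde O(1/N).\tag{5}$$
Call $\omega$ *good* if $\varrho(\omega)$ and $\varrho(2\omega)$ are at most $1/n$. Call a pair *good* if $\varrho(\omega,\nu)\le1/n$. By (5), the bad frequencies and the bad pairs have measure $\tilde O(n^2/N)$.

Let $\lambda\in\{1,1+\eta\}$. Since $a_j=\tilde O(n^{-1/2})$, a second-order expansion gives, for good pairs,
$$Ee^{\lambda(\delta_1(\omega)+\delta_1(\nu))}=1+2\lambda^2\tau/n+\tilde O(n^{-3/2}).$$
A single good frequency is treated in the same way. For good frequencies and good pairs, respectively, we obtain
$$Ee^{\lambda S(\omega)}=(1+o(1))e^{\lambda^2\tau},\qquad Ee^{\lambda(S(\omega)+S(\nu))}=(1+o(1))e^{2\lambda^2\tau}\tag{6}$$
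uniformly. Because $(1+\eta)\tau-\tau_1\le-\varepsilon\Lambda/4$, this implies in the same cases that
$$Eg_1(S(\omega))=\tilde o(1),\qquad E\,g_1(S(\omega))g_1(S(\nu))=\tilde o(1).\tag{7}$$
Both (6) and (7) also hold for $S_-$.

Let $\mathsf m$ have density $g(S(\omega))$ at good frequencies and zero elsewhere, and let $\kappa$ be its total mass. By (4), (6), and (7), $E\kappa\to1$. For a bad pair of good frequencies, $E\,g(S(\omega))g(S(\nu))\le2e^{\tau_1}$. Hence
$$E\kappa^2\le1+o(1)+\tilde O(e^{\tau_1}n^2/N).$$
Since $e^{\tau_1}n^2/N=e^{-\varepsilon\Lambda/2}$, we conclude that $\kappa\to1$ in probability.

*Step 3: The off-diagonal entries.* Put $\Delta_{jl}=\int(z_j\bar z_l-a_ja_l)\,d\mathsf m$ and $F=(z_1\bar z_2-a_1a_2)g(S)$. By exchangeability,
$$E\sum_{j\ne l}|\Delta_{jl}|^2\le n^2\iint\big|EF(\omega)\overline{F(\nu)}\big|\,d\omega\,d\nu,\tag{8}$$
where $\omega$ and $\nu$ each range over the good frequencies. Taylor's formula gives
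$$F=\sum_{i=0}^4g^{(i)}(S_-)Q_i+\tilde O(n^{-5/2})g(S_-),\qquad Q_i=(z_1\bar z_2-a_1a_2)\frac{(\delta_1+\delta_2)^i}{i!},$$
with a nonrandom bound in the remainder. The $Q_i$ are independent of $S_-$.

Multiply out $Q_i(\omega)\overline{Q_{i'}(\nu)}$. The result is a bounded number of monomials
$$\prod_{j=1,2}a_j^{p_j}z_j(\omega)^{h_j}z_j(\nu)^{h_j'},\qquad|h_j|,|h_j'|\le5.$$
Those with $p_1+p_2\ge5$ are $\tilde O(n^{-5/2})$. Consider the others. If $(h_j,h_j')\ne(0,0)$, the $j$-th factor has expectation at most $\varrho(\omega,\nu)$ in modulus. Any monomial of $Q_i$ in which $z_j$ has exponent zero contains $a_j$. So $(h_j,h_j')=(0,0)$ forces $p_j\ge2$, and the $j$-th factor is then $\tilde O(1/n)$.

The only monomials whose expectation is not bounded by $\tilde O(\varrho^2+\varrho/n+n^{-5/2})$ are therefore multiples of $a_1^2a_2^2$. They arise from the term $-a_1a_2$ in $Q_0$ and the term $a_1a_2$ in $Q_2$. With $\varrho=\varrho(\omega,\nu)$ and $\bar g=E\,g(S_-(\omega))g(S_-(\nu))$, we obtain
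$$\begin{aligned}\big|EF(\omega)\overline{F(\nu)}\big|\le{}&\frac{\tau^2}{n^2}\,E\big|(g^{(2)}-g)(S_-(\omega))\,(g^{(2)}-g)(S_-(\nu))\big|\\&+\tilde O\big(\varrho^2+\varrho/n+n^{-5/2}\big)\,\bar g.\end{aligned}$$

For good pairs, the first term is $\tilde o(n^{-2})$ by (4) and (7), and $\bar g\le2$. By (5), these pairs contribute
$$\tilde o(1)+\tilde O\big(n^2/N+n/\sqrt N+n^{-1/2}\big)$$
to (8). For bad pairs, $1/n<\varrho$ and $\bar g\le2e^{\tau_1}$, so the whole bound is $\tilde O(\varrho^2e^{\tau_1})$. They contribute $\tilde O(e^{-\varepsilon\Lambda/2})$. Hence (8) tends to zero.

*Step 4: Conclusion.* The matrix $\Sigma(\mathsf m)/\kappa$ has unit diagonal and off-diagonal entries $a_ja_l+\operatorname{Re}\Delta_{jl}/\kappa$. Since $\sum_ja_j^4=\tilde O(1/n)$,
$$\|\Sigma(\mathsf m)/\kappa-(I_n+aa')\|_F\to0\quad\text{in probability.}$$
All eigenvalues of $I_n+aa'$ are at least one. The Gaussian formula for the Kullback–Leibler divergence and Pinsker's inequality show that the corresponding normal laws merge in total variation. By (1),
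$$E_{\mu_0,I_n+aa'}\phi\le\alpha+o_P(1)$$
uniformly over tests of size at most $\alpha$.

The law $N(\mu_0,I_n+aa')$ is the mixture of $N(\mu_0+Za,I_n)$ over $Z\sim N(0,1)$. We have $a\in\mathfrak M$. Moreover, $\operatorname{dist}(a,\mathfrak M_0^{lin})=\sqrt\tau(1+o_P(1))$, because $X'X/n\to I_k$ in probability. Therefore
$$\mathcal P(d\sqrt\Lambda,t)\cdot2\Phi\big(-d/\sqrt{1-\varepsilon}\big)\le\alpha+o_P(1).$$
As $\varepsilon$ was arbitrary, the bound follows. The last assertion follows from monotonicity of $\mathcal P$ in its first argument, on letting $d\downarrow0$. ∎

## Appendix C: Auxiliary results and proofs for Section 4.2

Let $|\omega|$ be the distance from $\omega$ to $2\pi\mathbb Z$, and put
$$b(\omega)=\min\{1,N|\omega|\},\qquad D(\omega)=\frac1N\sum_{s=1}^Ne^{\iota\omega s},\qquad\mathcal I=\{\omega:|\omega|\le n^{1/8}/N\}.$$
Then $|D(\omega)|\le\min\{1,\pi/(N|\omega|)\}$ and $N\int|D|^2=1$. In particular, $D=\tilde o(1)$ outside $\mathcal I$. The Fejér mean
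$$\mathsf F\psi(\nu)=N\int\psi(\omega)|D(\nu-\omega)|^2d\omega$$
multiplies the $h$-th Fourier coefficient of $\psi$ by $(1-|h|/N)_+$. We use three standard facts.

**(F1)** A scalar or vector trigonometric polynomial $p$ of degree at most $N$ is Lipschitz with constant $N\sup\|p\|$ (Bernstein's inequality). Hence $\sup\|p\|$ is at most twice the maximum over $7N$ equally spaced points. If $p(0)=0$, then $\|p(\omega)\|\le b(\omega)\sup\|p\|$.

**(F2)** The exponential inequalities of Hoeffding and Bernstein remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). Together with (F1), this gives
$$\sum_{j\le m}\big(\varphi(t_j)z_j(\omega)-E\varphi(t_j)z_j(\omega)\big)=\tilde O(\sqrt m)$$
for $m\le n$ and nonrandom $\varphi$ with $\max|\varphi|=\tilde O(1)$.

**(F3)** Let $s_1,\dots,s_m$ be i.i.d. Let $h$ be real and symmetric, with $|h|\le a_1$, $Eh(s,s_1)=0$, and $Eh(s,s_1)^2\le a_2^2$ for all $s$. Then, for an absolute constant $C$ and all $u\ge1$,
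$$\Pr\Big(\Big|\sum_{i\ne i'}h(s_i,s_{i'})\Big|>Cu^2(a_1+ma_2)\Big)\le Ce^{-u}.$$
This is a weakened form of the inequality of Giné, Latała and Zinn (2000); see also Houdré and Reynaud-Bouret (2003).

Put $\hat D(\omega)=e_+'z(\omega)/n$. By (F2) and Assumption 2,
$$X'X/n=I_k+\tilde O(n^{-1/2}),\qquad\hat D=D+\tilde O(n^{-1/2}),\qquad\tilde X'z=\tilde O(\sqrt n).$$
Let $\tilde X_c$ be $\tilde X$ with centered columns. Then $\tilde X_c'z=\tilde X'z-\hat D\,\tilde X'z(0)=\tilde O(\sqrt n)$. With $\zeta(\omega)$ the projection of $z(\omega)$ onto the span of $\tilde X_c$, we get
$$Mz=z-\hat D\,z(0)-\zeta,\qquad\|\zeta\|=\tilde O(1),\tag{9}$$
$$n^{-1}z(\omega)^*Mz(\nu)=D(\nu-\omega)-\overline{D(\omega)}D(\nu)+\tilde o(1).\tag{10}$$

Fix $\varepsilon\in(0,1)$. Let $\theta=N/n^2$ in the dense case and $\theta=n^{-1}+e^{-\varepsilon\Lambda/2}$ in the sparse case. Put $m=\lceil n\theta^{1/4}\rceil$. Then $m/n$, $1/m$, and $n^2\theta/m^2$ are all $\tilde o(1)$. Define
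$$W(\omega)=w'z(\omega),\qquad V(\omega)=n^{-1/2}\sum_{j>m}\xi(t_j)z_j(\omega).$$
We have $w=n^{-1/2}\tilde X_c\gamma$ with $\gamma=(1,0,\dots,0)'+\tilde o(1)$. The terms omitted from $V$ sum to $\tilde O(\sqrt{m/n})$, by (F2) and Assumption 2. Since $W(0)=0$, it follows that
$$V=\tilde O(1),\qquad|W|\le\tilde O(1)\,b,\qquad W=V+\tilde o(1)\ \text{ outside }\mathcal I.\tag{11}$$

The first lemma bounds $|V|^2$ by a constant plus a Fejér mean. The second represents that Fejér mean by a quadratic form of small norm.

**Lemma C.1.** *There is an even real function $\psi$, depending on the dates only through $t_{m+1},\dots,t_n$, such that*
$$\int\psi=0,\qquad\psi=\tilde O(1),\qquad K:=N\int|\psi|=\tilde O(n^2\theta),$$
*and, with probability tending to one, $|V|^2\le(1+2\varepsilon)L_n+\mathsf F\psi$ everywhere.*

**Proof:** *Dense case.* Put $\kappa=\ell^{-2c_0-1}$. Write $V=V_1+V_2$, where $V_2$ collects the terms with $t_j>(1-\kappa)N$. Then
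$$\Theta=(1+\varepsilon)|V_1|^2+(1+1/\varepsilon)|V_2|^2\ge|V|^2$$
is an even trigonometric polynomial of degree at most $(1-\kappa)N$. Partial Fourier sums of length $O(N)$ increase the supremum norm by a factor of at most $C\ell$, so $\Theta=\tilde O(1)$. By Parseval's identity,
$$\int|V_1|^2\le1+o_P(1),\qquad E\int|V_2|^2\le(\kappa+1/N)\ell^{2c_0}\to0.$$
Thus $\int\Theta\le1+\varepsilon+o_P(1)$.

Obtain $\psi$ by dividing the $h$-th Fourier coefficient of $\Theta-\int\Theta$ by $1-|h|/N$. Then $\mathsf F\psi=\Theta-\int\Theta$. The multipliers increase in $|h|$ and are at most $1/\kappa$. Summation by parts gives $\sup|\psi|\le C\ell\kappa^{-1}\sup\Theta=\tilde O(1)$. Finally, $K=\tilde O(N)=\tilde O(n^2\theta)$.

*Sparse case.* Choose $c>0$ such that $\sup|V|^2\le\ell^c$ with probability tending to one. Put
$$\psi_0=\ell^{2c+1}\mathbf 1\{|V|^2>(1+\varepsilon)\Lambda\},\qquad\psi=\psi_0-\int\psi_0.$$
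By Parseval's identity, outside a nonrandom set of measure $\tilde O(n/N)$, both $|E\xi(t_1)e^{\iota\omega t_1}|$ and $|E\xi(t_1)^2e^{2\iota\omega t_1}|$ are at most $n^{-1/2}$.

For such $\omega$ and any real $\vartheta$, the sum $\operatorname{Re}(e^{\iota\vartheta}V(\omega))$ has mean at most one in modulus. Its summands are $\tilde O(n^{-1/2})$, and their variances add up to at most $(1+n^{-1/2})/2$. Bernstein's exponential inequality, applied to a sufficiently fine fixed grid of angles $\vartheta$, gives
$$\Pr\big(|V(\omega)|^2>(1+\varepsilon)\Lambda\big)\le Ce^{-(1+\varepsilon/2)\Lambda}.$$
Consequently $N\,E\int\psi_0=\tilde O(n+n^2e^{-\varepsilon\Lambda/2})$. Markov's inequality gives $K=\tilde O(n^2\theta)$ and $\int\psi_0=\tilde o(1)$.

Suppose now that $\sup|V|^2\le\ell^c$ and $|V(\nu)|^2>(1+\varepsilon)\Lambda+1$. By (F1), $\psi_0(\omega)=\ell^{2c+1}$ whenever $|\omega-\nu|\le1/(N\ell^c)$. On this interval $|D(\nu-\omega)|\ge2/\pi$, so
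$$\mathsf F\psi_0(\nu)\ge4\pi^{-3}\ell^{c+1}\ge|V(\nu)|^2.$$
As $\mathsf F\psi_0\ge0$, we have $|V|^2\le(1+\varepsilon)\Lambda+1+\int\psi_0+\mathsf F\psi$ everywhere. This proves the claim. ∎

**Lemma C.2.** *Using auxiliary randomization, one can construct a real symmetric $n\times n$ matrix $A$ with zero diagonal such that*

1. *$z(\omega)^*Az(\nu)=\tilde O(1)$, and it is $\tilde o(1)$ for $\omega-\nu\notin\mathcal I$;*
2. *$z(\nu)^*Az(\nu)=\mathsf F\psi(\nu)+\tilde o(1)$;*
3. *$\|Az(\nu)\|=\tilde o(1)$ and $\|A\|_F=\tilde o(1)$.*

**Proof:** Generate the dates as follows. Draw $t_{m+1},\dots,t_n$ first. Independently draw an i.i.d. uniform sequence $s_1,s_2,\dots$ from $\{1,\dots,N\}$. Let $t_1,\dots,t_m$ be the first $m$ values in this sequence that have not occurred earlier in it or among $t_{m+1},\dots,t_n$. Then $t$ has the required distribution. Each of $s_1,\dots,s_m$ is an observed date, and these variables are independent of $\psi$.

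Put $H(h)=N\int\psi(\lambda)e^{\iota\lambda h}d\lambda$. This function is real and even, and $H(0)=0$. Write $y(s)$ for the coordinate of $y$ with date $s$, and define $A$ by
$$y'Ay=\frac1{m(m-1)}\sum_{1\le i\ne i'\le m}H(s_i-s_{i'})\,y(s_i)\,y(s_{i'}).$$
The diagonal of $A$ vanishes. Given $\psi$, the quantity $z(\omega)^*Az(\nu)$ is a U-statistic with kernel $e^{-\iota\omega s}H(s-s')e^{\iota\nu s'}$ and mean
$$\Psi(\omega,\nu)=N\int\psi(\lambda)D(\lambda-\omega)D(\nu-\lambda)\,d\lambda.$$

The kernel is bounded by $K$. With either argument fixed, its second absolute moment is at most
$$N^{-1}\sum_hH(h)^2=N\int\psi^2\le K\sup|\psi|,$$
and its mean is at most $N\sup|\psi|\int|D|\le C\ell\sup|\psi|$ in modulus.

Symmetrize the real and imaginary parts of the kernel and take their Hoeffding decompositions. Apply Hoeffding's inequality to the linear parts and (F3) to the degenerate parts, each with failure probability $Ce^{-3\ell}$. A union bound over $(7N)^2$ grid points, followed by (F1) in each variable, gives
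$$z(\omega)^*Az(\nu)-\Psi(\omega,\nu)=\tilde O\big(m^{-1/2}+K/m^2+\sqrt K/m\big)=\tilde o(1).$$

Now $\Psi(\nu,\nu)=\mathsf F\psi(\nu)$, and $|\Psi|\le\sup|\psi|$ by the Cauchy–Schwarz inequality. If $\omega-\nu\notin\mathcal I$, every $\lambda$ is at distance at least $n^{1/8}/(2N)$ from $\omega$ or from $\nu$. The same inequality then gives $|\Psi|\le Cn^{-1/16}\sup|\psi|$. This proves Parts 1 and 2.

Since the dates are distinct integers,
$$\|Az(\nu)\|^2=\int|z(\omega)^*Az(\nu)|^2d\omega,\qquad\|A\|_F^2=\int\|Az(\nu)\|^2d\nu.$$
Part 3 follows from Part 1, because $\mathcal I$ has measure at most $n^{-7/8}$. ∎

**Proof of Theorem 4.2:** It suffices to construct a statistic, possibly depending on $s_1,\dots,s_m$, that has the stated properties with probability tending to one.

*Step 1: The statistic.* Put $L=(1+3\varepsilon)L_n$ and
$$B=M(A+Ln^{-1}I_n)M,\qquad G(\omega,\nu)=z(\omega)^*Bz(\nu).$$
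Insert (9) in the part of $G$ involving $A$, and (10) in the other part. All terms containing $\zeta$ are $\tilde o(1)$ by Part 3 of Lemma C.2. Hence $G=\tilde O(1)$, and for $\omega,\nu\notin\mathcal I$,
$$G(\omega,\nu)=z(\omega)^*Az(\nu)+LD(\nu-\omega)+\tilde o(1).$$
Since $G$ vanishes when either argument is zero, (F1) applies in each variable. We obtain
$$|G(\omega,\nu)|\le\tilde O(1)\,b(\omega)b(\nu),\qquad G(\omega,\nu)=\tilde o(1)\ \text{ if }\omega,\nu,\omega-\nu\notin\mathcal I.\tag{12}$$
By the two lemmas and (11), with probability tending to one,
$$G(\nu,\nu)\ge|W(\nu)|^2+\varepsilon/2\qquad\text{for all }\nu\notin\mathcal I.\tag{13}$$
With $\omega_p=2\pi p/N$, define
$$\hat v(y)=(1+\varepsilon)\Big(|y'By|+n^{-3/2}\max_{1\le p<N}|z(\omega_p)^*My|^2\Big).\tag{14}$$
This function is continuous and has the required equivariance. If it vanishes, then $z(\omega_p)^*My=0$ for $p=0,\dots,N-1$, and so $My=0$. Thus $T$ is regular.

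*Step 2: Size.* Let $\mathbf U\sim N(0,\Sigma(\mathsf m))$, with $\mathsf m$ symmetric and absolutely continuous on $[-\pi,\pi]$. By scale invariance, we may assume that $d\mathsf n=b^2\,d\mathsf m$ is a probability measure. Probabilities in this step refer to $\mathbf U$ alone, and all bounds are uniform in $\mathsf m$. By (11),
$$v:=\operatorname{Var}(w'\mathbf U)=\int|W|^2d\mathsf m=\tilde O(1).$$
We claim that
$$\Pr\big(\hat v(\mathbf U)<(1+\varepsilon)v\big)=\tilde o(1).\tag{15}$$
Let $J_p=\{\nu:|\nu-\omega_p|\le\pi/N\}$ for $0\le p<N$. We distinguish two cases.

Suppose first that some $J_p$ has $\mathsf n$-mass at least $n^{-1/4}$. For $p\ne0$ we have $D(\omega_p)=0$, so (10) and (F1) give
$$|n^{-1}z(\omega_p)^*Mz(\nu)-D(\nu-\omega_p)|\le\tilde o(1)\,b(\nu).$$
On $J_p$ we have $|D(\nu-\omega_p)|\ge2/\pi$. For the cell $J_0$ we use $\omega_1$ instead, noting that on $J_0$
$$|D(\nu-\omega_1)|=\frac{|\sin(N\nu/2)|}{N|\sin(\nu/2-\pi/N)|}\ge\frac{2N|\nu|}{3\pi^2}\ge\frac{b(\nu)}{15}.$$
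Hence there is a $p\neq0$ with $|n^{-1}z(\omega_p)^*Mz(\nu)|\ge b(\nu)/20$ on a set of $\mathsf n$-mass at least $n^{-1/4}$. The real or the imaginary part of $n^{-3/4}z(\omega_p)^*M\mathbf U$ is then normal with variance at least $n^{1/4}/800$. Its square falls below $v$ with probability at most $C\sqrt v\,n^{-1/8}$. This gives (15).

Suppose next that every $J_p$ has mass less than $n^{-1/4}$. Then every translate of $\mathcal I$ has $\mathsf n$-mass at most $Cn^{-1/8}$. Since $\mathsf m=\mathsf n$ outside $\mathcal I$, relations (11)–(13) give
$$E\,\mathbf U'B\mathbf U=\int G(\nu,\nu)\,d\mathsf m(\nu)\ge v+\varepsilon/2-\tilde o(1),$$
$$\operatorname{Var}(\mathbf U'B\mathbf U)=2\iint|G(\omega,\nu)|^2\,d\mathsf m(\omega)\,d\mathsf m(\nu)=\tilde o(1).$$
Chebyshev's inequality gives (15) in this case too.

Under the null, $T=(w'\mathbf U)^2/\hat v(\mathbf U)$. By (15), the size of $\{T\ge c_\alpha^2\}$ is at most
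$$2\Phi\big(-c_\alpha\sqrt{1+\varepsilon}\big)+\tilde o(1).$$
This is less than $\alpha$ with probability tending to one.

*Step 3: White noise.* Let $\mathbf U\sim N(0,I_n)$. Since $\operatorname{tr}A=0$ and $|\operatorname{tr}((I_n-M)A)|\le\sqrt k\,\|A\|_F$, the mean of $\mathbf U'B\mathbf U$ is $L+\tilde o(1)$. Its variance is
$$2\|B\|_F^2\le4\|A\|_F^2+4L^2/n=\tilde o(1).$$
By a union bound, the second summand in (14) is $\tilde O(n^{-1/2})$. Therefore
$$\hat v(\mathbf U)=(1+\varepsilon)(1+3\varepsilon)L_n+o_P(1).$$
Equivariance extends this to all $\mu$ and $\sigma$. Carrying out the construction with $\varepsilon/8$ in place of $\varepsilon$ completes the proof. ∎

**Proof of Corollary 4.3:** Let $Z\sim N(0,1)$. At an alternative $\delta$ standard errors from the null, the test of Theorem 4.2 has power at least
$$\Pr\big(|\delta+Z|\ge c_\alpha\sqrt{(1+\varepsilon)L_n}\big)-\varepsilon,$$
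which increases in $\delta\ge0$. As $\varepsilon$ is arbitrary, this and (2) prove Part 1.

For Part 2, choose $\alpha_1\in(2\Phi(-d),1)$, so that $c_{\alpha_1}<d$. For small $\varepsilon$, the test of level $\alpha_1$ has power at least $1-\varepsilon-o(1)$ at all $\delta\ge d\sqrt\Lambda$. Multiplying it by $\min\{1,\alpha/\alpha_1\}$ gives a test of size at most $\alpha$. Letting $\varepsilon\downarrow0$ and then $\alpha_1\downarrow2\Phi(-d)$ yields the lower bound. The upper bound is Theorem 4.1. ∎
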